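\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{physics}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{supplemma}{Lemma}[section]
\newtheorem{fact}[supplemma]{Fact}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The exact noise threshold of heralded qubit depolarizing channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the qubit depolarizing channel whose transmissivity $\eta$ is drawn independently at each use from a finite set and revealed to the receiver. Assuming only that $\eta=1$ has nonzero probability, so that some uses are heralded as noiseless, we determine exactly when the unassisted quantum capacity is positive. For $\eta\ge0$ the condition is $\E[\eta^2/(2+\eta)]>1/6$, and the private capacity has the same threshold. If a fraction $s>0$ of the uses is heralded and the others have error probability $p\le3/4$, the threshold is $p=1/4+2s/7+O(s^2)$. It lies strictly below the no-cloning bound for every $0<s<1/2$, and it tends to $1/4$ as $s\to0$. If the receiver is told the location of every error, the capacity is positive for all error probabilities below one. The codes come from the Gaussian channel that emerges on a symmetric subspace, and the converse comes from an uncertainty relation that matches them exactly. The threshold with no herald, $s=0$, is not settled by these results.
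\end{abstract}

\maketitle

How much noise can quantum error correction tolerate? For a memoryless channel the answer is the point at which the quantum capacity $Q$ becomes zero. Locating that point is hard because $Q$ is given by a regularized formula \cite{Lloyd,Shor,Devetak}, and no fixed number of channel uses suffices to decide whether it is positive \cite{Cubitt,BLLLMST}.

The standard test case is depolarizing noise on a qubit,
\begin{equation}
\cD_\eta(\rho)=\eta\rho+(1-\eta)\frac{\one}{2}\Tr\rho,\qquad -\tfrac13\le\eta\le1 .
\end{equation}
Here a uniformly random error $X$, $Y$ or $Z$ occurs with total probability $p=\frac34(1-\eta)$. No-cloning gives $Q=0$ for $p\ge1/4$ \cite{Bruss}. Hashing works up to $p\approx0.1893$ \cite{BDSW}, and degenerate stabilizer codes raised this to $0.1913$ \cite{DSS,SS07,FW}. Codes in the symmetric subspace reached $0.1940$ \cite{Agarwal}.

Ahmed \emph{et al.}~\cite{Choir} then found that many copies of $\cD_\eta$ act on the symmetric subspace as a bosonic Gaussian channel, and used this to reach $0.2029$. A single-mode Gaussian channel is now known to have positive capacity unless it is antidegradable \cite{Mele,Land}, which gives $0.2196$ \cite{Land}. The same route determines the thresholds of independent $XZ$ noise and of generalized amplitude damping \cite{Land}. For depolarizing noise it leaves a gap, because the emergent channel becomes antidegradable well before $\cD_\eta$ does.

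In this work we close the gap for depolarizing channels that occasionally announce a noiseless use. Let $\eta$ be a random variable with finitely many values, drawn afresh at each use and shown to the receiver only. We call the channel \emph{heralded} if $\Pr[\eta=1]>0$, however small this probability is. For a heralded channel with $\eta\ge0$ we prove
\begin{equation}\label{eq:intro}
Q>0\iff P>0\iff \E\left[\frac{\eta^2}{2+\eta}\right]>\frac16 ,
\end{equation}
where $P$ is the private capacity. Theorem~\ref{thm:main} also covers negative $\eta$. Both directions concern arbitrary codes of arbitrary length, with no assistance. We know of no earlier exact threshold in this family apart from the erasure channel, $\eta\in\{0,1\}$.

The answer has three notable features. First, an arbitrarily rare herald makes the capacity positive for every $p\le1/4$. Second, the exact threshold generally differs from the no-cloning bound, so the converse needs a different argument. The closest earlier work here is by Zhu and Wang \cite{ZW}, who used a comparison of estimator variances to prove zero capacity for a qutrit channel that is neither antidegradable nor positive under partial transposition (PPT). Third, a receiver who knows where the errors are can obtain quantum information at every error rate $p<1$, although hashing stops at $p\approx0.63$.

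\textit{Preliminaries ---}
Let $\Phi$ be a channel from $A$ to $B$, with environment $E$ and adjoint $\Phi^\dagger$. All systems other than bosonic modes are finite dimensional. We say that $\Phi$ is \emph{dominated} if
\begin{equation}\label{eq:dom}
I(U;BK)\le I(U;EK)
\end{equation}
for every ancilla $K$ and every finite ensemble of states on $AK$ with classical label $U$. In the terminology of \cite{Watanabe,HRS}, the complement of $\Phi$ is completely less noisy than $\Phi$.

Antidegradable channels are dominated, by data processing. Tensor products of dominated channels are dominated: replace one output at a time by its environment, and count the other outputs as part of $K$. Hence a dominated channel has $P=Q=0$.

We write $\cE_{d,s}$ for the erasure channel that delivers a $d$-dimensional input with probability $s$. A channel \emph{simulates} another if it can be turned into it by an encoder and a decoder.

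Our channels are
\begin{equation}\label{eq:N}
\cN(\rho)=\sum_{j=1}^m\pi_j\,\cD_{\eta_j}(\rho)\otimes\ketbra{j}{j},
\end{equation}
with probabilities $\pi_j>0$ and $\eta_j\in[-\frac13,1]$. The symbol $\E$ denotes the average over $j$. For $0<t<3$ define
\begin{equation}\label{eq:g}
g_t(\eta)=\frac{\eta^2}{\eta+(1-\eta)/t},\qquad G_t=\E\,g_t(\eta).
\end{equation}
The denominator is positive throughout this range. The threshold will be governed by the number
\begin{equation}\label{eq:Gamma}
\Gamma(\cN)=\sup_{0<t<3}\,(G_t+G_{3-t}).
\end{equation}

\textit{Main results ---}
We first show that a herald removes the regularization from the question of positivity. This step applies to any noise.

\begin{theorem}\label{thm:herald}
Suppose that $\Phi$ simulates $\cE_{2,s}$ for some $s>0$. Then the following are equivalent: $Q(\Phi)=0$; $P(\Phi)=0$; $\Phi$ is dominated.
\end{theorem}

\begin{proof}[Proof sketch]
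Encode each of $d$ levels as one excitation shared by its own block of qubits. This simulates $\cE_{d,s/2}$ exactly, for every $d$. If \eqref{eq:dom} fails, take a wiretap code for the pair $(BK,EK)$ and send all copies of $K$ through one such erasure channel. The code is secret even when the environment receives them, so $P(\Phi)>0$. Next take a private code for $\Phi$ alone and send its purification through another such erasure channel. This gives positive coherent information.
\end{proof}

The last step is the construction of Smith and Yard \cite{SY}, which works at any fixed delivery probability \cite{Cubitt}. A single-excitation encoding was used to supply its auxiliary channel in \cite{ZW}. Here $\Phi$ supplies its own auxiliary channel, twice.

It remains to decide when $\cN$ is dominated. For one direction we use the Gaussian limit of \cite{Choir,Land}, in a form that allows any finite output dimension.

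\begin{lemma}\label{lem:gauss}
Let $\psi,\phi$ be orthonormal input vectors of a channel $\Phi$. Let $Y_1,Y_2$ be Hermitian output operators and $a_1,a_2$ real numbers with
\begin{equation}\label{eq:gausshyp}
\begin{gathered}
\Phi^\dagger(Y_1)\psi=a_1\phi,\qquad \Phi^\dagger(Y_2)\psi=ia_2\phi,\\
\langle\psi|\Phi^\dagger(Y_k^2)|\psi\rangle=a_k\qquad(k=1,2).
\end{gathered}
\end{equation}
If $a_1+a_2>1$, then $Q(\Phi)>0$.
\end{lemma}

\begin{proof}[Proof sketch]
Form Dicke states with $\psi$ as the vacuum and $\phi$ as the excitation. The collective fluctuations of $Y_1/a_1$ and $Y_2/a_2$ converge to the two input quadratures, with added noise of variance $1/a_k-1$. The product of these variances is below one, so the limiting Gaussian channel is not antidegradable. It has positive capacity by \cite{Mele,Land}, and its codes carry over to finite block length.
\end{proof}

For $\cD_\eta$ with $\psi=\ket0$ and $\phi=\ket1$, one has $a_1=a_2=\eta^2$, which recovers the bound $0.2196$. We gain by entangling the channel input with ancillas before taking the limit.

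\begin{theorem}\label{thm:lower}
If $\Gamma(\cN)>1$, then $\cN$ is not dominated.
\end{theorem}

\begin{proof}[Proof sketch]
Let $\cS$ deliver one of two ancillas $K,K'$, chosen by a fair coin whose value the receiver learns. This is a symmetric side channel in the sense of \cite{SSW}, so it is dominated. For each $t\le3/2$ we give explicit four-qubit vectors $\psi,\phi$ that satisfy \eqref{eq:gausshyp} for $\cN\otimes\cS$, with
\begin{equation}
a_1=\tfrac12(1+G_t),\qquad a_2=\tfrac12G_{3-t}.
\end{equation}
If $G_t+G_{3-t}>1$, then $Q(\cN\otimes\cS)>0$. This is impossible when $\cN$ is dominated.
\end{proof}

The channel $\cS$ serves only to refute \eqref{eq:dom}. The final codes do not use it.

For the converse, fix a unit vector $\psi$ on $AKK'$. For a Hermitian operator $Y$ on $B$ and an ancilla, define the noise added by the channel as
\begin{equation}\label{eq:noise}
\Delta(Y)=\langle\psi|\cN^\dagger(Y^2)-\cN^\dagger(Y)^2|\psi\rangle .
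\end{equation}

\begin{lemma}\label{lem:unc}
Suppose that $\Gamma(\cN)\le1$. For all ancillas $K,K'$, all $\psi$, and all Hermitian $Y$ on $BK$ and $Y'$ on $BK'$,
\begin{equation}\label{eq:unc}
\bigl|\langle\psi|[\cN^\dagger(Y),\cN^\dagger(Y')]|\psi\rangle\bigr|\le\Delta(Y)+\Delta(Y').
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
Expand $Y$ and $Y'$ in Pauli operators. The Pauli index and the input qubit couple to spin $1/2$ and spin $3/2$. Operators on $K$ commute with operators on $K'$, and this forces the same commutator matrix to appear in both sectors. Each sector then contributes a trace norm to the noise. A simultaneous factorization reduces the resulting inequality to matrices of rank one, where it follows from $G_t+G_{3-t}\le1$.
\end{proof}

\begin{theorem}\label{thm:upper}
If $\Gamma(\cN)\le1$, then $\cN$ is dominated.
\end{theorem}

\begin{proof}[Proof sketch]
Purify a state on $AK$ with $K'$, and perturb it. The part of the perturbation that $EK$ cannot detect is, up to a factor $i$, generated by an observable on $BK'$. Lemma~\ref{lem:unc} then shows that $EK$ has at least as much quantum Fisher information as $BK$. Since $K$ is arbitrary, the comparison extends to the Hessian of the entropy. Thus $S(EK)-S(BK)$ is concave, which is \eqref{eq:dom}.
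\end{proof}

A heralded channel simulates $\cE_{2,s}$ with $s=\Pr[\eta=1]$, since the receiver can discard all other outputs. Theorems~\ref{thm:herald}, \ref{thm:lower} and~\ref{thm:upper} therefore give our main result. Complete proofs are in the Supplemental Material.

\begin{theorem}\label{thm:main}
Let $\cN$ be a channel of the form \eqref{eq:N}. If $\Gamma(\cN)\le1$, then $P(\cN)=Q(\cN)=0$. If $\Gamma(\cN)>1$ and $\Pr[\eta=1]>0$, then $P(\cN)\ge Q(\cN)>0$.
\end{theorem}

\textit{Exact thresholds for heralded depolarizing noise ---}
For $\eta\ge0$ the function $t\mapsto g_t(\eta)$ is concave, so the supremum in \eqref{eq:Gamma} is attained at $t=3/2$. Then $\Gamma=\E[6\eta^2/(2+\eta)]$, which proves \eqref{eq:intro}.

The basic example has two flags,
\begin{equation}\label{eq:H}
\cH_{s,p}(\rho)=s\,\rho\otimes\ketbra{0}{0}+(1-s)\,\cD_{\eta}(\rho)\otimes\ketbra{1}{1},
\end{equation}
where $\eta=1-4p/3$.

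\begin{corollary}\label{cor:two}
Let $0<s<1/2$ and $r=(1-2s)/(1-s)$. For $0\le p\le3/4$, the quantum and private capacities of $\cH_{s,p}$ are positive if and only if
\begin{equation}\label{eq:pth}
p<p_{\rm th}(s)=\frac{12-r-\sqrt{r^2+48r}}{16}.
\end{equation}
In this range of $p$ the channel is antidegradable if and only if $p\ge\frac34-\frac r2$, and this value strictly exceeds $p_{\rm th}(s)$.
\end{corollary}

\begin{table}[t]
\begin{ruledtabular}
\begin{tabular}{lccc}
$s$ & Gaussian limit alone & Exact & No-cloning\\
\hline
$\to0^+$ & $0.2197$ & $0.2500$ & $0.2500$\\
$1/10$ & $0.2500$ & $0.2824$ & $0.3056$\\
$2/7$ & $0.3392$ & $0.3750$ & $0.4500$
\end{tabular}
\end{ruledtabular}
\caption{Thresholds in $p$ for $\cH_{s,p}$, rounded to four decimals. The first threshold comes from Lemma~\ref{lem:gauss} with $\psi=\ket0$ and $\phi=\ket1$, whose condition is $\E\,\eta^2>1/2$.}
\label{tab}
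\end{table}

Table~\ref{tab} lists some values. Between the exact threshold and the no-cloning bound, the channel is neither antidegradable nor PPT, yet both capacities vanish.

At the other end of the family, suppose that the receiver of an ordinary depolarizing channel learns which qubits suffered an error, but not which error occurred. Then $\eta=1$ with probability $1-p$ and $\eta=-1/3$ with probability $p$. Letting $t\to0$ in \eqref{eq:Gamma} gives $\Gamma\ge2(1-p)+p$.

\begin{corollary}\label{cor:located}
The qubit depolarizing channel with error locations revealed to the receiver has positive quantum capacity for every error probability $p<1$.
\end{corollary}

At each point where we prove positivity, some finite block has positive coherent information. By continuity, the capacity there stays positive when the heralded uses suffer sufficiently weak noise. We make no claim that the rates or block lengths are practical.

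Finally, $p_{\rm th}(s)=\frac14+\frac27s+O(s^2)$, so the threshold tends to $1/4$ as the herald disappears. This does not determine the threshold of $\cD_\eta$ itself, because the capacity may tend to zero with $s$. It does show that any proof of zero capacity for $\cD_\eta$ at some $p<1/4$ must break down under an arbitrarily rare herald.

\textit{Data availability statement ---} No data were generated, and no proof relies on numerical computation.

\textit{AI statement ---} The results and the text were produced by an AI system.

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{3}
\setcounter{section}{0}
\numberwithin{equation}{section}

\begin{center}
{\large\bfseries Supplemental Material for}\\[4pt]
{\large\bfseries ``The exact noise threshold of heralded qubit depolarizing channels''}
\end{center}

\section{Background and notation}

Entropies are in bits. Inner products are antilinear in the first argument. Identity operators and identity channels on ancillas are left implicit. The Pauli matrices are $\sigma_1,\sigma_2,\sigma_3$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. The general theorems use four results from the literature.

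\subsection{Capacities}

\begin{fact}[\cite{Lloyd,Shor,Devetak,CWY}]\label{f:cap}
For a finite-dimensional channel $\Phi$,
\begin{equation}
Q(\Phi)=\sup_n\frac1n\max\bigl[I(R;B^n)-S(R)\bigr],\qquad
P(\Phi)=\sup_n\frac1n\sup\bigl[I(U;B^n)-I(U;E^n)\bigr].
\end{equation}
The first optimization is over pure states on $RA^n$, and the second is over finite ensembles on $A^n$. Moreover $Q\le P$, and neither capacity increases under simulation.
\end{fact}

The quantity $I(R;B)-S(R)=-S(R|B)$ is the coherent information. We need the wiretap coding theorem only for a one-bit message.

\begin{fact}[\cite{Devetak,CWY}]\label{f:wiretap}
Let $x\mapsto\rho^x_B$ and $x\mapsto\rho^x_E$ be two classical-quantum channels, and suppose that $I(X;B)>I(X;E)$ for some input distribution. For every $\delta>0$ there are $n$ and a randomized encoding of a uniform bit $U$ into $n$ letters such that
\begin{equation}
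I(U;B^n)\ge1-\delta,\qquad I(U;E^n)\le\delta .
\end{equation}
\end{fact}

This statement involves only the two marginal channels. It therefore applies to the pair $(BK,EK)$, even though $K$ cannot be given to both parties at once.

\subsection{Gaussian channels}

For one bosonic mode put $\hat r=(\hat a+\hat a^\dagger,\ i(\hat a^\dagger-\hat a))$. Then $[\hat r_k,\hat r_l]=2i\Omega_{kl}$, where $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Let $\gamma>0$, and let $\nu$ be a real symmetric matrix with $\nu+i(\gamma-1)\Omega\ge0$. These data define a Gaussian channel $\cG$ through
\begin{equation}\label{eq:G}
\cG^\dagger\bigl(W(\xi)\bigr)=e^{-\xi^T\nu\xi/2}\,e^{i\xi\cdot\hat r},\qquad
W(\xi)=e^{i\sqrt\gamma\,\xi\cdot\hat r},\qquad \xi\in\mathbb{R}^2 .
\end{equation}
It multiplies first moments by $\gamma^{-1/2}$ and has noise matrix $\nu/\gamma$. It is antidegradable exactly when $\det\nu\ge1$ \cite{LKAW,Land}.

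\begin{fact}[{\cite[Theorem 4]{Mele}, \cite[Theorem 5]{Land}}]\label{f:gauss}
A single-mode Gaussian channel that is not antidegradable has positive quantum capacity. In particular, $Q(\cG)>0$ when $\det\nu<1$.
\end{fact}

To pass to the Gaussian limit we use Kosaki's variational formula.

\begin{fact}[\cite{Kosaki}]\label{f:kosaki}
Let $\omega,\tau$ be density operators on a separable Hilbert space. Let $\mathfrak A$ be a unital $*$-algebra that is strong-$*$ dense in the bounded operators. The relative entropy in nats is
\begin{equation}\label{eq:kosaki}
D(\omega\|\tau)=\sup_{n,\,x}\left\{\ln n-\int_{1/n}^\infty\Bigl(\Tr\bigl[\omega\,(\one-x(u))^\dagger(\one-x(u))\bigr]+\frac1u\Tr\bigl[\tau\,x(u)x(u)^\dagger\bigr]\Bigr)\frac{du}{u}\right\}.
\end{equation}
Here $n$ is a positive integer, and $x$ is an $\mathfrak A$-valued step function with finitely many steps that equals $\one$ for large $u$.
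\end{fact}

\section{Channels with a herald}

\begin{supplemma}\label{lem:unary}
For every $s>0$ and every $d$, finitely many uses of $\cE_{2,s}$ simulate $\cE_{d,s/2}$ exactly.
\end{supplemma}

\begin{proof}
Take $d$ blocks of $L$ qubits. Encode $\ket j$ as the uniform superposition of the $L$ strings that have a single $1$, located in block $j$.

Suppose that $n_j$ qubits of block $j$ arrive, and put $n=\min_jn_j$. If $n=0$, the receiver declares an erasure. Otherwise let $\ket{W_j}$ be the state of the received qubits in which one excitation is spread uniformly over those from block $j$. These vectors are orthonormal, so
\begin{equation}
T=\sum_{j=1}^d\sqrt{n/n_j}\,\ketbra{j}{W_j}
\end{equation}
is a contraction. The receiver performs a measurement with $T$ as one Kraus operator, and declares an erasure on the other outcome.

The operator $T$ maps the encoding of $\ket j$ to $\sqrt{n/L}\,\ket j$, tensored with the all-zero state of the lost qubits. Hence the simulated channel is exactly an erasure channel, and its delivery probability is the expectation of $n/L$. For fixed $d$ this tends to $s$ as $L\to\infty$, by the law of large numbers. Choose $L$ so that it is at least $s/2$, and discard further outputs at random.
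\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:herald}]
A dominated channel has $P=0$, and $P=0$ implies $Q=0$. Suppose now that $\Phi$ is not dominated. Put $a=s/2$ and choose $\delta>0$ with $a(1-\delta)>\delta$. By Lemma~\ref{lem:unary}, a tensor power of $\Phi$ simulates $\Phi^{\otimes n}\otimes\cE_{d,a}$ for any $n$ and $d$.

\emph{Positive private capacity.} Some ensemble violates \eqref{eq:dom}. Fact~\ref{f:wiretap} then gives two states on $A^nK^n$, labeled by a uniform bit $U$, with
\begin{equation}
I(U;B^nK^n)\ge1-\delta,\qquad I(U;E^nK^n)\le\delta .
\end{equation}
Send $A^n$ through $\Phi^{\otimes n}$, and send $K^n$ through a single use of $\cE_{d,a}$. The receiver's information about $U$ is at least $a(1-\delta)$. The environment's output can be produced from $E^nK^n$, so its information is at most $\delta$. By Fact~\ref{f:cap}, $P(\Phi)>0$.

\emph{Positive quantum capacity.} Since $P(\Phi)>0$, Facts~\ref{f:cap} and~\ref{f:wiretap} give a new block length $n$ and states $\rho_0,\rho_1$ on $A^n$ with $S(U|B^n)\le\delta$ and $S(U|E^n)\ge1-\delta$. Let $\ket{\rho_u}_{A^nC}$ be purifications, and prepare
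\begin{equation}
\frac1{\sqrt2}\sum_{u=0}^1\ket u_R\ket{\rho_u}_{A^nC}\ket u_{C'} .
\end{equation}
Send $A^n$ through $\Phi^{\otimes n}$, and send $CC'$ through one erasure channel with delivery probability $a$.

When $CC'$ arrives, the state on $RB^nE^nCC'$ is pure, and the coherent information is
\begin{equation}
-S(R|B^nCC')=S(R|E^n)=S(U|E^n)\ge1-\delta .
\end{equation}
When $CC'$ is erased, the coherent information is $-S(R|B^n)=-S(U|B^n)\ge-\delta$. In both identities, tracing out $C'$ makes $R$ classical. The average is at least $a(1-\delta)-\delta>0$, so $Q(\Phi)>0$.
\end{proof}

\section{Gaussian limit}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
\emph{The limiting channel.} The Kadison--Schwarz inequality gives $a_k^2\le a_k$. Since $a_1+a_2>1$, both numbers lie in $(0,1]$. Put $Z_k=Y_k/a_k$, so that
\begin{equation}\label{eq:Z}
\Phi^\dagger(Z_1)\psi=\phi,\qquad \Phi^\dagger(Z_2)\psi=i\phi .
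\end{equation}
Define a real symmetric matrix $\nu$ and a real number $\gamma$ by
\begin{equation}
\langle\psi|\Phi^\dagger(Z_kZ_l)|\psi\rangle=(\one+\nu+i\gamma\Omega)_{kl}.
\end{equation}
The two vectors in \eqref{eq:Z} have Gram matrix $\one+i\Omega$. Applying the Kadison--Schwarz inequality to complex combinations of $Z_1$ and $Z_2$ gives $\nu+i(\gamma-1)\Omega\ge0$. Therefore
\begin{equation}
(\gamma-1)^2\le\det\nu\le\nu_{11}\nu_{22}=\frac{(1-a_1)(1-a_2)}{a_1a_2}<1 .
\end{equation}
In particular $\gamma>0$. Thus \eqref{eq:G} defines a channel $\cG$, and $Q(\cG)>0$ by Fact~\ref{f:gauss}.

\emph{Convergence.} Let $\ket{D^M_j}$ be the normalized sum of all tensor products of $j$ copies of $\phi$ and $M-j$ copies of $\psi$. Put $W_M(\xi)=\bigl(e^{i\xi\cdot Z/\sqrt M}\bigr)^{\otimes M}$. We claim that, for fixed $j,l,\xi,\xi'$,
\begin{equation}\label{eq:clt}
\lim_{M\to\infty}\langle D^M_j|(\Phi^\dagger)^{\otimes M}\bigl(W_M(\xi)^\dagger W_M(\xi')\bigr)|D^M_l\rangle
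=\langle j|\cG^\dagger\bigl(W(\xi)^\dagger W(\xi')\bigr)|l\rangle .
\end{equation}
The operator on the left is $O^{\otimes M}$, with $O=\Phi^\dagger\bigl(e^{-i\xi\cdot Z/\sqrt M}e^{i\xi'\cdot Z/\sqrt M}\bigr)$. Write $\zeta=\xi'-\xi$ and
\begin{equation}
\alpha=i(\zeta_1+i\zeta_2),\qquad \beta=i(\zeta_1-i\zeta_2),\qquad
c=-\tfrac12\zeta^T(\one+\nu)\zeta+i\gamma\,\xi^T\Omega\xi' .
\end{equation}
A Taylor expansion, using \eqref{eq:Z} and $\phi\perp\psi$, gives
\begin{equation}
M\bigl(\langle\psi|O|\psi\rangle-1\bigr)\to c,\quad
\sqrt M\langle\phi|O|\psi\rangle\to\alpha,\quad
\sqrt M\langle\psi|O|\phi\rangle\to\beta,\quad
\langle\phi|O|\phi\rangle\to1 .
\end{equation}
Consequently, locally uniformly in $u,v\in\mathbb C$,
\begin{equation}
\left[\Bigl(\langle\psi|+\tfrac{u}{\sqrt M}\langle\phi|\Bigr)O\Bigl(|\psi\rangle+\tfrac{v}{\sqrt M}|\phi\rangle\Bigr)\right]^M
\longrightarrow e^{c+\alpha u+\beta v+uv}
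=e^c\,\langle0|e^{u\hat a}e^{\alpha\hat a^\dagger}e^{\beta\hat a}e^{v\hat a^\dagger}|0\rangle .
\end{equation}
Compare the coefficients of $u^jv^l$ and use $\binom Mj M^{-j}\to1/j!$. The left side of \eqref{eq:clt} is then the $(j,l)$ matrix element of
\begin{equation}
e^ce^{\alpha\hat a^\dagger}e^{\beta\hat a}=e^{i\gamma\xi^T\Omega\xi'}\,e^{-\zeta^T\nu\zeta/2}\,e^{i\zeta\cdot\hat r}.
\end{equation}
Since $W(\xi)^\dagger W(\xi')=e^{i\gamma\xi^T\Omega\xi'}W(\zeta)$, this proves \eqref{eq:clt}.

\emph{Transfer of a code.} Because $Q(\cG)>0$, finitely many uses of $\cG$ can generate a Bell pair with fidelity as close to one as we wish. By linearity and continuity of the fidelity, the input may be taken pure and of finite Fock support. Hence there is such an input, on a qubit $R$ and some number $N$ of modes, whose output $\omega$ satisfies $I(R;B^N)_\omega>1$.

Apply Fact~\ref{f:kosaki} to $\omega$ and $\tau=\omega_R\otimes\omega_{B^N}$. Take $\mathfrak A$ to be the span of the operators $O_R\otimes W(\xi_1)\otimes\dots\otimes W(\xi_N)$. This algebra is irreducible, and so it is dense. Fix $n$ and $x$ for which the expression in \eqref{eq:kosaki} exceeds $\ln2$.

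Now replace each Fock state $\ket j$ in the input by $\ket{D^M_j}$, each $\cG$ by $\Phi^{\otimes M}$, and each $W(\xi)$ in $x$ by $W_M(\xi)$. The expression in \eqref{eq:kosaki} is a fixed polynomial in finitely many matrix elements of the form \eqref{eq:clt}, so it converges as $M\to\infty$. By Fact~\ref{f:kosaki} it is a lower bound on the mutual information, in nats, of the new output. For large $M$ we obtain $I(R;B^{NM})>1\ge S(R)$. Thus $Q(\Phi)>0$.
\end{proof}

\section{Depolarizing noise with ancillas}

For an operator $O$ on the qubit $A$ and an ancilla,
\begin{equation}\label{eq:adj}
\cD_\eta^\dagger(O)=\eta\,O+(1-\eta)\,\one_A\otimes\tfrac12\Tr_AO .
\end{equation}

\subsection{A four-qubit vacuum and its excitation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $t$ with $G_t+G_{3-t}>1$. By symmetry we may assume $t\le3/2$. Put $q=t/2$. Let $K$ be one qubit and let $K'$ be two qubits. For a bit $b$ with complement $\bar b$, define vectors on $AK'$ by
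\begin{equation}
\psi_b=\sqrt q\,\ket{b,b,0}+\sqrt{1-q}\,\ket{\bar b,b,1},\qquad
\phi_b=\ket{b,\bar b,0},\qquad
\chi_b=\alpha\ket{b,b,0}+\beta\ket{\bar b,b,1},
\end{equation}
where
\begin{equation}
\alpha=\frac1{(3-t)\sqrt q},\qquad \beta=\frac{2\sqrt{1-q}}{3-t}.
\end{equation}
The six basis vectors appearing here are distinct, and $\langle\chi_b|\psi_b\rangle=(3-2q)/(3-t)=1$. Our orthonormal pair is
\begin{equation}
\psi=\frac1{\sqrt2}\sum_b\ket b_K\otimes\psi_b,\qquad
\phi=\frac1{\sqrt2}\sum_b\ket b_K\otimes\phi_b .
\end{equation}
Consider the Hermitian operators
\begin{align}
O_1&=q^{-1/2}\bigl(\ketbra{00}{11}+\ketbra{11}{00}\bigr) &&\text{on }AK,\\
O_2&=q^{-1/2}\,\sigma_1\otimes\ketbra{0}{0} &&\text{on }K',\\
O_3&=i\sum_b\bigl(\ketbra{\phi_b}{\chi_b}-\ketbra{\chi_b}{\phi_b}\bigr) &&\text{on }AK'.
\end{align}
Direct substitution gives
\begin{equation}
O_1\psi=O_2\psi=\phi,\qquad O_3\psi=i\phi .
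\end{equation}

Next we take partial traces. We have $\Tr_AO_1=0$ and $\frac12\Tr_AO_1^2=\one_K/t$. The terms of $O_3$ that contain $\beta$ are off-diagonal on $A$, so
\begin{equation}
\Tr_AO_3=i\alpha\sum_b\bigl(\ketbra{\bar b}{b}-\ketbra{b}{\bar b}\bigr)\otimes\ketbra{0}{0}=0 .
\end{equation}
From $O_3^2=\sum_b\bigl[(\alpha^2+\beta^2)\ketbra{\phi_b}{\phi_b}+\ketbra{\chi_b}{\chi_b}\bigr]$ we obtain
\begin{equation}
\tfrac12\Tr_AO_3^2=\alpha^2\,\one\otimes\ketbra{0}{0}+\tfrac12\beta^2\,\one_{K'} .
\end{equation}
Its expectation in $\psi$ is $\alpha^2q+\beta^2/2=1/(3-t)$. Equation \eqref{eq:adj} now gives
\begin{align}
\cD_\eta^\dagger(O_1)\psi&=\eta\,\phi, &
\langle\psi|\cD_\eta^\dagger(O_1^2)|\psi\rangle&=\eta+\frac{1-\eta}{t},\label{eq:O1}\\
\cD_\eta^\dagger(O_3)\psi&=i\eta\,\phi, &
\langle\psi|\cD_\eta^\dagger(O_3^2)|\psi\rangle&=\eta+\frac{1-\eta}{3-t}.\label{eq:O3}
\end{align}

Let $\cS(\rho_{KK'})=\frac12\rho_K\oplus\frac12\rho_{K'}$. Its complement is the same channel with the two summands exchanged, so $\cS$ is dominated. Put $y_t(\eta)=\eta/(\eta+(1-\eta)/t)$. The receiver of $\cN\otimes\cS$ knows both $\eta$ and which ancilla arrived. We may therefore define
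\begin{equation}
Y_1=\begin{cases}y_t(\eta)\,O_1&\text{if $K$ arrives},\\ O_2&\text{if $K'$ arrives},\end{cases}
\qquad
Y_2=\begin{cases}0&\text{if $K$ arrives},\\ y_{3-t}(\eta)\,O_3&\text{if $K'$ arrives}.\end{cases}
\end{equation}
By \eqref{eq:O1} and \eqref{eq:O3}, these operators satisfy \eqref{eq:gausshyp} with $a_1=(1+G_t)/2$ and $a_2=G_{3-t}/2$. Since $a_1+a_2>1$, Lemma~\ref{lem:gauss} gives $Q(\cN\otimes\cS)>0$. If $\cN$ were dominated, then $\cN\otimes\cS$ would be dominated and would have zero capacity.
\end{proof}

\subsection{The uncertainty relation}

We need a decomposition that is optimal for two trace norms at once. This device is familiar from operator space theory (see, e.g., \cite{PS}), and we include its proof.

\begin{supplemma}\label{lem:two}
Let $\ell\in\mathbb R^m$, and let $R_1,R_2$ be real matrices with $m$ columns. Suppose that
\begin{equation}\label{eq:rankone}
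|\ell\cdot y|\,|\ell\cdot y'|\le\|R_1y\|\,\|R_1y'\|+\|R_2y\|\,\|R_2y'\|
\qquad\text{for all }y,y'\in\mathbb R^m .
\end{equation}
Then every real $m\times m$ matrix $\Xi$ satisfies
\begin{equation}
|\ell^T\Xi\,\ell|\le\|R_1\Xi R_1^T\|_1+\|R_2\Xi R_2^T\|_1 .
\end{equation}
\end{supplemma}

\begin{proof}
Appending the rows of $\delta\one$ to each $R_i$ preserves \eqref{eq:rankone}. Letting $\delta\to0$ at the end, we may assume that both matrices are injective.

Let $\Xi$ have rank $n\ge1$. For $i=1,2$, the singular value decomposition of $R_i\Xi R_i^T$ gives $m\times n$ matrices $X_i,X_i'$ with
\begin{equation}
\Xi=X_iX_i'^{\,T},\qquad \|R_iX_i\|_2^2=\|R_iX_i'\|_2^2=\|R_i\Xi R_i^T\|_1 .
\end{equation}
Both factorizations have full rank. Hence $X_2=X_1T$ and $X_2'=X_1'T^{-T}$ for some invertible $T$. We may multiply each pair $(X_i,X_i')$ on the right by its own orthogonal matrix. By the singular value decomposition of $T$, we may therefore assume that $T$ is diagonal.

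Let $y_k,y_k'$ be the columns of $X_1,X_1'$, so that $\Xi=\sum_ky_ky_k'^{\,T}$. The columns of $X_2,X_2'$ are $T_{kk}y_k$ and $y_k'/T_{kk}$. The Cauchy--Schwarz inequality gives
\begin{equation}
\sum_k\|R_iy_k\|\,\|R_iy_k'\|\le\|R_iX_i\|_2\,\|R_iX_i'\|_2=\|R_i\Xi R_i^T\|_1
\end{equation}
for both values of $i$. Sum \eqref{eq:rankone} over the pairs $(y_k,y_k')$.
\end{proof}

For the channel \eqref{eq:N}, put $\ell_j=\pi_j\eta_j$ and $\kappa_j=(1-\eta_j)(1+3\eta_j)/3\ge0$. Define $R_1\colon\mathbb R^m\to\mathbb R^{2m}$ and $R_2\colon\mathbb R^m\to\mathbb R^m$ by
\begin{equation}\label{eq:R}
R_1y=\Bigl(\sqrt{\pi_j}\,(\eta_jy_j-\ell\cdot y),\ \sqrt{\pi_j\kappa_j}\,y_j\Bigr)_j,\qquad
R_2y=\Bigl(\sqrt{\pi_j(1-\eta_j)/3}\;y_j\Bigr)_j .
\end{equation}

\begin{supplemma}\label{lem:rankone}
If $\Gamma(\cN)\le1$, then these data satisfy \eqref{eq:rankone}.
\end{supplemma}

\begin{proof}
We may assume $\ell\ne0$, so that every $G_t$ is positive. For $x>0$ put $t=3/(1+x)$. Replacing $x$ by $1/x$ replaces $t$ by $3-t$. Since $\eta_j^2+\kappa_j=(1+2\eta_j)/3$,
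\begin{equation}
(\ell\cdot y)^2+\|R_1y\|^2+x\|R_2y\|^2=\sum_j\pi_j\Bigl(\eta_j+\frac{1-\eta_j}{t}\Bigr)y_j^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $(\ell\cdot y)^2$ is at most $G_t$ times the right side. Using $G_t+G_{3-t}\le1$, we obtain
\begin{equation}
G_{3-t}\,(\ell\cdot y)^2\le G_t\bigl(\|R_1y\|^2+x\|R_2y\|^2\bigr),\qquad
G_{t}\,(\ell\cdot y')^2\le G_{3-t}\bigl(\|R_1y'\|^2+x^{-1}\|R_2y'\|^2\bigr).
\end{equation}
Multiply these inequalities and cancel $G_tG_{3-t}$. The claim follows because $\inf_{x>0}(a^2+xb^2)(a'^2+b'^2/x)=(aa'+bb')^2$ for nonnegative $a,b,a',b'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unc}]
Let $Y^j=\langle j|Y|j\rangle$ be the diagonal blocks of $Y$ with respect to the flag. Dropping the other blocks leaves $\cN^\dagger(Y)$ unchanged. It cannot increase $\Delta(Y)$, because $\langle j|Y^2|j\rangle\ge(Y^j)^2$. We may therefore assume that $Y$ and $Y'$ are block diagonal.

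Write $Y^j=\one\otimes Y^j_0+\sum_{a=1}^3\sigma_a\otimes Y^j_a$, with Hermitian coefficients on $K$. Define
\begin{equation}
u_j=Y_0^j\psi,\qquad
v_j=\sum_{a=1}^3\sigma_aY^j_a\psi,\qquad
w_j=\bigl(Y^j_a\psi-\tfrac13\sigma_av_j\bigr)_{a=1}^3,\qquad
b_j=u_j+\eta_jv_j .
\end{equation}
Here $w_j$ lies in the direct sum of three copies of the Hilbert space. Put $\mu=\cN^\dagger(Y)\psi=\sum_j\pi_jb_j$. Primed symbols are defined in the same way from $Y'$. Since $\sum_a\sigma_a(w_j)_a=0$,
\begin{equation}\label{eq:split}
\sum_{a=1}^3\langle Y^j_a\psi|Y'^{\,k}_a\psi\rangle=\tfrac13\langle v_j|v_k'\rangle+\langle w_j|w_k'\rangle .
\end{equation}
The same identity holds with the primes removed.

\emph{The noise.} By \eqref{eq:adj} and \eqref{eq:split},
\begin{align}
\langle\psi|\cD_{\eta_j}^\dagger\bigl((Y^j)^2\bigr)|\psi\rangle
&=\eta_j\|u_j+v_j\|^2+(1-\eta_j)\bigl(\|u_j\|^2+\tfrac13\|v_j\|^2+\|w_j\|^2\bigr)\nonumber\\
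&=\|b_j\|^2+\kappa_j\|v_j\|^2+(1-\eta_j)\|w_j\|^2 .
\end{align}
Average over $j$ and subtract $\|\mu\|^2$. This gives $\Delta(Y)=\Delta_1+\Delta_2$, where $\Delta_i$ is the sum of the squared norms of the vectors in the list $z^{(i)}$:
\begin{equation}
z^{(1)}=\Bigl(\sqrt{\pi_j}\,(b_j-\mu),\ \sqrt{\pi_j\kappa_j}\,v_j\Bigr)_j,\qquad
z^{(2)}=\Bigl(\sqrt{\pi_j(1-\eta_j)}\,w_j\Bigr)_j .
\end{equation}

\emph{The commutator.} Define the real matrix $\Xi_{jk}=\im\langle v_j|v_k'\rangle$. A product of commuting Hermitian operators has a real expectation value. Hence $\langle u_j|u_k'\rangle$, $\langle u_j|v_k'\rangle$ and $\langle v_j|u_k'\rangle$ are real, and so is the left side of \eqref{eq:split}. It follows that
\begin{equation}
\im\langle\mu|\mu'\rangle=\ell^T\Xi\,\ell,\qquad \im\langle w_j|w_k'\rangle=-\tfrac13\,\Xi_{jk}.
\end{equation}
Comparing with \eqref{eq:R}, we also find
\begin{equation}
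\bigl(R_1\Xi R_1^T\bigr)_{kl}=\im\langle z^{(1)}_k|z'^{(1)}_l\rangle,\qquad
\bigl(R_2\Xi R_2^T\bigr)_{kl}=-\im\langle z^{(2)}_k|z'^{(2)}_l\rangle .
\end{equation}
Now $\im\langle z|z'\rangle$ is the real inner product of $z$ and $-iz'$. Each of these matrices is therefore a product of two real matrices with Hilbert--Schmidt norms $\sqrt{\Delta_i}$ and $\sqrt{\Delta_i'}$. Thus $2\|R_i\Xi R_i^T\|_1\le\Delta_i+\Delta_i'$.

Lemmas~\ref{lem:two} and~\ref{lem:rankone} give $2\,|\im\langle\mu|\mu'\rangle|\le\Delta(Y)+\Delta(Y')$. The left side equals the left side of \eqref{eq:unc}.
\end{proof}

\subsection{From the uncertainty relation to zero capacity}

For a positive definite matrix $\tau$ with eigenvalues $\tau_k$, and a Hermitian matrix $X$, the quantum Fisher information is
\begin{equation}\label{eq:J}
J_\tau(X)=\max_{Y=Y^\dagger}\bigl\{2\Tr[XY]-\Tr[\tau Y^2]\bigr\}=2\sum_{k,l}\frac{|X_{kl}|^2}{\tau_k+\tau_l}.
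\end{equation}
The matrix elements are taken in the eigenbasis of $\tau$. The passage below from quadratic forms to entropies follows the approach of \cite{LR,ZW}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $V\colon A\to BE$ be a minimal Stinespring isometry of $\cN$, with complementary channel $\cN^c$. Both $\cN(\one)$ and $\cN^c(\one)$ are positive definite. Hence positive definite inputs on $AK$ have positive definite outputs on $BK$ and on $EK$.

\emph{Fisher information.} We first prove that
\begin{equation}\label{eq:fisher}
J_{\cN(\rho)}\bigl(\cN(X)\bigr)\le J_{\cN^c(\rho)}\bigl(\cN^c(X)\bigr)
\end{equation}
for every $K$, every positive definite $\rho$ on $AK$, and every Hermitian $X$ on $AK$. By scaling we may assume $\Tr\rho=1$. Let $\psi$ on $AKK'$ purify $\rho$, and put $\phi=X\rho^{-1}\psi$. Then $\langle\phi|O|\psi\rangle=\Tr[XO]$ for every operator $O$ on $AK$.

The vectors $ZV\psi$, with $Z$ Hermitian on $EK$, form a real subspace. Let $h$ be the component of $V\phi$ orthogonal to this subspace for the inner product $\re\langle\cdot|\cdot\rangle$. The variational formula in \eqref{eq:J} gives
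\begin{equation}\label{eq:JE}
J_{\cN^c(\rho)}\bigl(\cN^c(X)\bigr)=\|\phi\|^2-\|h\|^2 .
\end{equation}

Write $V\psi$ and $ih$ as matrices $\Psi$ and $H$, with rows indexed by $BK'$ and columns by $EK$. The orthogonality of $h$ says that $\Psi^\dagger H$ is Hermitian. The matrix $\Psi$ has full column rank, so $\Psi^+=(\Psi^\dagger\Psi)^{-1}\Psi^\dagger$ is a left inverse. The operator
\begin{equation}
Y'=H\Psi^++(H\Psi^+)^\dagger-(\Psi^+)^\dagger\,\Psi^\dagger H\,\Psi^+
\end{equation}
on $BK'$ is then Hermitian and satisfies $Y'\Psi=H$. In other words, $Y'V\psi=ih$. With $\mu'=\cN^\dagger(Y')\psi$, this gives
\begin{equation}\label{eq:h}
2\re\langle i\phi|\mu'\rangle-\|\mu'\|^2-\Delta(Y')=2\re\langle V\phi|h\rangle-\|h\|^2=\|h\|^2 .
\end{equation}

Let $Y$ on $BK$ attain the maximum in \eqref{eq:J} for the left side of \eqref{eq:fisher}, and put $\mu=\cN^\dagger(Y)\psi$. Adding \eqref{eq:h} to that maximum, we get
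\begin{align}
J_{\cN(\rho)}\bigl(\cN(X)\bigr)+\|h\|^2
&=2\re\langle\phi|\mu-i\mu'\rangle-\|\mu\|^2-\|\mu'\|^2-\Delta(Y)-\Delta(Y')\nonumber\\
&\le\|\phi\|^2+2\im\langle\mu|\mu'\rangle-\Delta(Y)-\Delta(Y')\le\|\phi\|^2 .
\end{align}
The first inequality uses $2\re\langle\phi|z\rangle\le\|\phi\|^2+\|z\|^2$. The second is Lemma~\ref{lem:unc}. Together with \eqref{eq:JE}, this proves \eqref{eq:fisher}.

\emph{Entropy.} Adjoin one qubit to $K$. For $\lambda>0$, Eq.~\eqref{eq:J} gives
\begin{equation}
J_{\tau\otimes\operatorname{diag}(1,\lambda)}(X\otimes\sigma_1)=4\sum_{k,l}\frac{|X_{kl}|^2}{\tau_k+\lambda\tau_l}.
\end{equation}
For traceless $X$, the Hessian of the entropy is therefore
\begin{equation}
-\ln2\;\frac{d^2}{dz^2}S(\tau+zX)\Big|_{z=0}
=\sum_{k,l}|X_{kl}|^2\,\frac{\ln\tau_k-\ln\tau_l}{\tau_k-\tau_l}
=\frac14\int_0^\infty J_{\tau\otimes\operatorname{diag}(1,\lambda)}(X\otimes\sigma_1)\,\frac{d\lambda}{1+\lambda},
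\end{equation}
where the quotient means $1/\tau_k$ when $\tau_k=\tau_l$.

Apply \eqref{eq:fisher}, with the enlarged ancilla, inside the integral. This shows that $\rho\mapsto S(EK)-S(BK)$ is concave on positive definite states. By continuity it is concave on all states. Applied to an ensemble and its average, concavity is exactly the inequality $I(U;BK)\le I(U;EK)$.
\end{proof}

\section{Evaluation of the thresholds}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
For $p\le3/4$ we have $\eta\ge0$, so
\begin{equation}
\Gamma(\cH_{s,p})=2s+(1-s)\frac{6\eta^2}{2+\eta}.
\end{equation}
This exceeds one exactly when $6\eta^2>r(2+\eta)$, that is, when $\eta>\eta_*=(r+\sqrt{r^2+48r})/12$. Theorem~\ref{thm:main} and $p=\frac34(1-\eta)$ give \eqref{eq:pth}.

A channel is antidegradable exactly when it is both marginals of a channel with two outputs. Suppose that $\cH_{s,p}$ has such an extension. Measuring both flags gives completely positive maps $\Lambda_{jk}$ from one qubit to two qubits, with $j,k\in\{0,1\}$.

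The first marginal of $\Lambda_{00}+\Lambda_{01}$ is $s$ times the identity channel, whose Choi matrix has rank one. Hence $\Lambda_{0k}(\rho)=\rho\otimes\tau_k$ for some fixed $\tau_k\ge0$. In the same way $\Lambda_{j0}(\rho)=\tau_j'\otimes\rho$. These two forms force $\Lambda_{00}=0$, and so $\Tr\tau_1=\Tr\tau_1'=s$.

It follows that $\Lambda_{11}/(1-2s)$ is a channel. After averaging it over qubit unitaries, both of its marginals equal $\cD_{\eta/r}$. The optimal cloning bound \cite{Bruss} gives $\eta/r\le2/3$. Conversely, if $0\le\eta/r\le2/3$, such a cloner exists, and the same formulas with $\tau_1=\tau_1'=s\one/2$ define an extension. Thus $\cH_{s,p}$ is antidegradable exactly when $\eta\le2r/3$, which is $p\ge\frac34-\frac r2$.

Finally, at $\eta=2r/3$ we have $6\eta^2-r(2+\eta)=2r(r-1)<0$, because $0<r<1$. Therefore $2r/3<\eta_*$, and the no-cloning value of $p$ strictly exceeds $p_{\rm th}(s)$.
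\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:located}]
Conditioned on an error, the channel applies $X$, $Y$ or $Z$ uniformly, which is $\cD_{-1/3}$. We have $g_t(1)=1$ and $g_t(-\frac13)=t/(12-3t)$. As $t\to0$,
\begin{equation}
G_t+G_{3-t}\longrightarrow2(1-p)+p=2-p .
\end{equation}
For $p<1$ this limit exceeds one, and $\Pr[\eta=1]=1-p>0$. Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
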